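# A short proof of strong convergence for a projected algorithm with Meir-Keeler contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Shahzad, Liou and Zhu proposed a projected algorithm with a Meir-Keeler contraction for Lipschitzian pseudocontractive self-mappings of a closed convex subset of a real Hilbert space. We give a short proof of its strong convergence under their assumptions: a fixed point exists, and the parameters satisfy $0<a<\alpha_n\le\beta_n<b<1/(\sqrt{1+L^2}+1)$, where $L$ is the Lipschitz constant. The iterates are shown to be Cauchy by comparison with a restarted sequence. The proof uses no fixed point theorem, weak convergence or demiclosedness principle.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$, with fixed point set $\mathrm{Fix}(T)$, is *pseudocontractive* when
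$$\langle (x-Tx)-(y-Ty),\,x-y\rangle\ge0,\qquad \forall x,y\in C. \tag{1.1}$$
It is *$L$-Lipschitzian*, for $L>0$, when $\|Tx-Ty\|\le L\|x-y\|$ on $C$. A mapping $f:C\to C$ is a *Meir-Keeler contraction* [6] when each $\varepsilon>0$ admits a $\delta>0$ such that
$$\|x-y\|<\varepsilon+\delta\ \Longrightarrow\ \|f(x)-f(y)\|<\varepsilon,\qquad \forall x,y\in C. \tag{1.2}$$

The algorithm studied here goes back to the following two-step method.

**Theorem 1.1. (Ishikawa Algorithm, [4])** *Suppose that $C$ is compact and $T:C\to C$ is Lipschitzian and pseudocontractive. If $0\le\alpha_n\le\beta_n\le1$, $\beta_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$, then for each $x_0\in C$ the iteration*
$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n$$
*converges strongly to a point of $\mathrm{Fix}(T)$.*

Zhou [12] and Yao, Liou and Marino [10] obtained strong convergence without compactness by adding a projection step. Projection onto a decreasing sequence of sets is the shrinking projection method of Takahashi, Takeuchi and Kubota [8]. Kimura and Nakajo [5] combined that method with Meir-Keeler contractions. For pseudocontractive mappings, this line of work led to the next result.

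**Theorem 1.2. (Projected Algorithm, [11, Theorem 3.2])** *Let $T:C\to C$ be pseudocontractive and $L$-Lipschitzian, with $L>1$ and $\mathrm{Fix}(T)\ne\emptyset$. Let $f:C\to C$ be a Meir-Keeler contraction, and suppose that*
$$0<a<\alpha_n\le\beta_n<b<\frac1{\sqrt{1+L^2}+1},\qquad \forall n\ge0. \tag{1.3}$$
*For each $x_0\in C_0=C$, the sequence given by*
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ C_{n+1}=\{z\in C_n:\|(1-\alpha_n)x_n+\alpha_nTy_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n)\end{cases} \tag{1.4}$$
*converges strongly to the point $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.*

**Remark 1.3.** The proof in [11] first obtains a candidate limit from the Meir-Keeler fixed point theorem [6]. It then establishes convergence by contradiction in two cases, using Tsukada's theorem on Mosco convergence [9] and two lemmas of Suzuki [7]. Finally, it invokes Zhou's demiclosedness lemma [12].

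The purpose of this note is to prove Theorem 1.2, for every $L>0$, from the definitions and the basic properties of the metric projection. No candidate limit is needed. We keep the sets $C_n$ fixed and restart the iteration, at a late index, from a point that it hardly moves. By (1.2), the restarted sequence stays in a small ball and its distance from $\{x_n\}$ tends to zero. Hence $\{x_n\}$ is Cauchy, and continuity identifies its limit.

Several ingredients are borrowed.

- Lemma 2.1 is the monotonicity argument of Meir and Keeler [6], and invariant small balls are a familiar device in proofs of their theorem.
- Comparison with an auxiliary sequence is used for viscosity methods by Suzuki [7]; see also Aoyama and Kimura [1]. The merging of trajectories of a sequence of contractions is studied under the name *asymptotic similarity* in [2, 3].
- Lemma 2.2 is a standard elementary special case of [9].
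- The inclusion in Lemma 2.3 is essentially Ishikawa's inequality [4], derived here by a short inner product computation.

The contribution is the restart argument that joins these ingredients in place of the tools listed in Remark 1.3.

## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, let $\mathrm{proj}_Ku$ denote the unique point of $K$ nearest to $u$. We use two textbook facts: $\mathrm{proj}_K$ is nonexpansive, and
$$\|z-\mathrm{proj}_Ku\|^2\le\|u-z\|^2-\|u-\mathrm{proj}_Ku\|^2,\qquad \forall u\in H,\ z\in K. \tag{2.1}$$

Taking $\varepsilon=\|x-y\|$ in (1.2), for $x\ne y$, shows that a Meir-Keeler contraction is nonexpansive.

**Lemma 2.1.** *Let $f:C\to C$ be a Meir-Keeler contraction. If two sequences in $C$ satisfy $\|v_{n+1}-w_{n+1}\|\le\|f(v_n)-f(w_n)\|$ for all $n\ge N$, then $\|v_n-w_n\|\to0$.*

*Proof.* For $n\ge N$ the distances $\|v_n-w_n\|$ are nonincreasing, so they converge to their infimum $r$. If $r>0$, take $\delta$ from (1.2) with $\varepsilon=r$. Some $n\ge N$ has $\|v_n-w_n\|<r+\delta$. Then $\|v_{n+1}-w_{n+1}\|<r$, which is impossible. ∎

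**Lemma 2.2.** *If $C_0\supset C_1\supset\cdots$ are closed convex subsets of $C$ with a common point, then $\{\mathrm{proj}_{C_n}u\}$ converges strongly to a point of $C$ for each $u\in H$.*

*Proof.* The distances $r_n$ from $u$ to $C_n$ are nondecreasing and bounded, hence convergent. For $m\ge n$, (2.1) gives $\|\mathrm{proj}_{C_m}u-\mathrm{proj}_{C_n}u\|^2\le r_m^2-r_n^2$. So the sequence is Cauchy. ∎

**Lemma 2.3.** *Let $T:C\to C$ be $L$-Lipschitzian and pseudocontractive, and let $0<\alpha\le\beta<1/(\sqrt{1+L^2}+1)$. For $x\in C$, put $y=(1-\beta)x+\beta Tx$ and*
$$K_{\alpha,\beta}(x)=\{z\in C:\|(1-\alpha)x+\alpha Ty-z\|\le\|x-z\|\}.$$
*Then $K_{\alpha,\beta}(x)$ is closed and convex, it contains $\mathrm{Fix}(T)$, and*
$$\alpha(1-\beta L)\|x-Tx\|\le2\|x-z\|,\qquad\forall z\in K_{\alpha,\beta}(x). \tag{2.2}$$
*Moreover, $\mathrm{Fix}(T)$ is closed and convex.*

*Proof.* The bound on $\beta$ gives $\beta^2L^2<1-2\beta$, and in particular $\beta L<1$. Set $d=x-Tx$ and $e=x-Ty$. Then
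$$x-y=\beta d,\qquad y-Ty=e-\beta d,\qquad \|d-e\|=\|Ty-Tx\|\le\beta L\|d\|.$$
Squaring the defining inequality $\|x-z-\alpha e\|\le\|x-z\|$, we find
$$K_{\alpha,\beta}(x)=\{z\in C:\alpha\|e\|^2\le2\langle x-z,e\rangle\}.$$
This set is closed and convex, and its points satisfy $\alpha\|e\|\le2\|x-z\|$. Since $\|e\|\ge(1-\beta L)\|d\|$, (2.2) follows.

If $p\in\mathrm{Fix}(T)$, then (1.1) gives $\langle x-p,d\rangle\ge0$ and $\langle y-p,e-\beta d\rangle\ge0$. Therefore
$$\begin{aligned}2\langle x-p,e\rangle&\ge2\langle x-p,e-\beta d\rangle\ge2\langle x-y,e-\beta d\rangle\\&=\beta\big(\|e\|^2+(1-2\beta)\|d\|^2-\|d-e\|^2\big)\ge\beta\|e\|^2\ge\alpha\|e\|^2,\end{aligned}$$
so $p\in K_{\alpha,\beta}(x)$.

Finally, by (2.2), $z\in K_{\alpha,\beta}(z)$ forces $Tz=z$. Thus $\mathrm{Fix}(T)=\bigcap_{x\in C}K_{\alpha,\beta}(x)$, which is closed and convex. ∎

## 3. Main results

In this section, $T:C\to C$ is an $L$-Lipschitzian pseudocontractive mapping with $L>0$ and $\mathrm{Fix}(T)\neq\emptyset$, and $f:C\to C$ is a Meir-Keeler contraction. In the notation of Lemma 2.3, the scheme (1.4) reads as follows.

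**Algorithm 3.1.** Choose $x_0\in C_0=C$ and set
$$C_{n+1}=C_n\cap K_{\alpha_n,\beta_n}(x_n),\qquad x_{n+1}=\mathrm{proj}_{C_{n+1}}f(x_n),\qquad n\ge0. \tag{3.1}$$

**Theorem 3.2.** *Under condition (1.3), the sequence $\{x_n\}$ in (3.1) is well defined and converges strongly to the unique point $x^\dagger\in C$ with $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.*

*Proof.* By Lemma 2.3 and induction, each $C_n$ is closed and convex and contains $\mathrm{Fix}(T)$. So $\{x_n\}$ is well defined.

We first show that $\{x_n\}$ is Cauchy. With the sets $C_n$ now fixed, define self-mappings of $C$ by
$$S_nx=\mathrm{proj}_{C_{n+1}}f(x),\qquad Sx=\lim_{n\to\infty}S_nx.$$
The limit exists by Lemma 2.2. We have $x_{n+1}=S_nx_n$ and
$$\|S_nx-S_ny\|\le\|f(x)-f(y)\|,\qquad\forall x,y\in C.$$
The same inequality holds for $S$, so Lemma 2.1 gives $\|S^{k+1}x_0-S^kx_0\|\to0$.

Let $\varepsilon>0$, and take $\delta\in(0,\varepsilon]$ as in (1.2). Choose $z=S^kx_0$ with $\|Sz-z\|<\delta$. Then choose $N$ such that $\|S_nz-z\|<\delta$ for all $n\ge N$. Restart the iteration from $z$:
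$$w_N=z,\qquad w_{n+1}=S_nw_n\quad(n\ge N).$$
If $\|w_n-z\|<\varepsilon+\delta$, then (1.2) yields
$$\|w_{n+1}-z\|\le\|f(w_n)-f(z)\|+\|S_nz-z\|<\varepsilon+\delta.$$
By induction, $\|w_n-z\|<\varepsilon+\delta\le2\varepsilon$ for all $n\ge N$. Lemma 2.1 also gives $\|x_n-w_n\|\to0$. Hence $\|x_n-z\|<3\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $\{x_n\}$ is Cauchy, and it converges to some $x^\dagger\in C$.

Next, we identify the limit. Since $x_{n+1}\in K_{\alpha_n,\beta_n}(x_n)$, (2.2) gives
$$a(1-bL)\|x_n-Tx_n\|\le2\|x_n-x_{n+1}\|\to0. \tag{3.2}$$
As $bL<1$ and $T$ is continuous, $x^\dagger\in\mathrm{Fix}(T)$. Every $p\in\mathrm{Fix}(T)$ lies in $C_{n+1}$, so $\|f(x_n)-x_{n+1}\|\le\|f(x_n)-p\|$. Letting $n\to\infty$, we obtain $\|f(x^\dagger)-x^\dagger\|\le\|f(x^\dagger)-p\|$. Thus $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.

Finally, any other solution $x^*$ of this equation satisfies $\|x^*-x^\dagger\|\le\|f(x^*)-f(x^\dagger)\|$. Lemma 2.1, applied to two constant sequences, gives $x^*=x^\dagger$. ∎

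**Remark 3.3.** Estimate (3.2) also repairs a slip in [11]. The derivation of (3.15) there replaces $\|x_n-y_n\|=\beta_n\|x_n-Tx_n\|$ by $(1-\beta_n)\|x_n-Tx_n\|$. The resulting denominator $1-(1-a)L$ can be negative.

**Remark 3.4.** We used (1.1) only when one of the two points is fixed by $T$. Theorem 3.2 therefore remains true if pseudocontractivity is weakened to $\langle x-Tx,x-p\rangle\ge0$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$, with the other assumptions unchanged.

Strict contractions, including constant mappings, satisfy (1.2), and nonexpansive mappings satisfy (1.1). The corollaries in [11] are therefore special cases of Theorem 3.2. We record two.

**Corollary 3.5.** *Let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a Meir-Keeler contraction. If $0<a<\alpha_n\le\beta_n<b<1/(1+\sqrt2)$, then the sequence (3.1) converges strongly to $x^\dagger=\mathrm{proj}_{\mathrm{Fix}(T)}f(x^\dagger)$.*

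**Corollary 3.6.** *Let $T:C\to C$ be $L$-Lipschitzian and pseudocontractive with $\mathrm{Fix}(T)\ne\emptyset$, and assume (1.3). Then the sequence (3.1) with $f\equiv x_0$ converges strongly to $\mathrm{proj}_{\mathrm{Fix}(T)}x_0$.*
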